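# Jitter-Optimal Transmission Rates for Overloaded Mobile Edge Computing with Large Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), the transmission rate affects both the average delay and the delay jitter. For a tandem model with two finite buffers, Cao, Feng, Ge and Lu observed numerically that, under overload, both are smallest when transmission is slightly slower than computation. This paper determines how much slower it should be. We consider their model under overload, with buffer sizes $N$ and about $\kappa N$, where $\kappa\ge1$ and $N\to\infty$. The variance of the transmission time is assumed to have positive slope as a function of its mean. We obtain closed forms for the average delay and the delay standard deviation. Their errors are bounded whenever the mean transmission time exceeds the mean computation time by at least $N^{-3/5}$. The jitter-optimal gap between these means depends on the ratio $\rho$ of the computation time variance to the transmission time variance at equal rates. If $\rho$ exceeds an explicit threshold smaller than $1/2$, the gap has order $N^{-1/2}$ for $\rho<3$, $(\log N/N)^{1/2}$ for $\rho=3$, and $N^{-1/3}$ for $\rho>3$, with explicit constants. Below that threshold, jitter is minimized by transmitting faster than the server computes. The rates that minimize the average delay and the delay bound violation probability are also determined asymptotically.

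## I. Introduction

Time-sensitive services need a delay that is both short and predictable. Predictability is commonly measured by the delay standard deviation, also called the jitter. In mobile edge computing (MEC), a task waits first for transmission and then for computation. These two waits are dependent, so the jitter cannot be found by treating the stages separately.

Cao *et al.* [1] modeled this dependence by a tandem queueing system with two finite buffers. In their experiments with an overloaded server, the average delay and the jitter were smallest at a transmission rate a little below the computation rate. They attributed the fall in jitter to a smoothing effect of the buffers. This raises a question: when does the computation queue remove jitter created by the transmission queue, and which transmission rate minimizes the total jitter?

We answer this question for large buffers of comparable size, under overload and a regularity condition on the transmission times. The Markovian arrivals, phase-type services and transmission pauses of [1] are all retained.

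Two effects compete. The computation queue adds its own fluctuation. On the other hand, a task delayed by slow transmissions tends to find a short computation queue. We show that, at leading order, the second effect can win exactly when the computation time variance is less than **three times** the transmission time variance. The scale of the optimal rate changes at this threshold. We also show that the observation of [1] holds for the average delay throughout our setting, but fails for the jitter when computation times are nearly constant.

Section II reviews related work and Section III gives the model. Section IV derives the delay characteristics and the optimal rates. Examples and discussion follow in Sections V and VI, and Section VII concludes. Two technical lemmas are proved in the appendices.

## II. Related work

For fixed parameters, delay laws in two-stage systems can be computed by matrix or transform methods. Cao *et al.* [1] gave a matrix-geometric procedure for the present model. Boxma and Donk [2] obtained the joint law and the negative correlation of successive response times in a closed cycle of two exponential queues. Boxma and Daduna [3] treated one general and one exponential server. These works do not locate the rate that minimizes jitter.

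Several ingredients of our analysis come from the single-server queue. The moment identities for its waiting time are classical; see Kingman [4]. Square-root rules for mean delay go back to Kleinrock's capacity assignment [5]. Abate and Whitt [6] studied the correlation function of reflected Brownian motion, which equals $2F$ in the notation below. Whitt and You [7] and Glynn and Wang [8] determined the heavy-traffic variance of the departure process. Their analyses involve the covariance between the input and the queue, and are the closest precedent for the leading term of our variance formula.

Balázs *et al.* [9] expressed the variance of a stationary exponential last-passage time through the exit point of the maximizing path. We borrow the idea of relating a covariance to the location of a maximum. For general service laws we implement it with the zero-bias identity of Goldstein and Reinert [10]. Baik and Nadakuditi [11] found phase transitions of a different kind, for batch latency in long exponential tandems.

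Compared with these works, we obtain a bounded error in the standard deviation, uniformly over a range of rates, for a system with loss, blocking and vacations. A heavy-traffic limit alone cannot locate the optimum when $\rho\ge3$, because lower-order terms decide it. To our knowledge, the threshold three and the resulting optimal rates are new.

## III. System model

Time is measured in slots. Tasks arrive according to an irreducible discrete-time Markovian arrival process (D-MAP) with matrices $D_0,D_1$ and rate $\lambda$. Queue 1 (transmission) holds $N$ tasks and queue 2 (computation) holds $N_2$ tasks, including those in service. Both are first-in-first-out, and an arrival that finds no room is lost.

If queue 2 is full when a task is ready for transmission, the task is *blocked*. The transmitter then takes repeated vacations until one ends with room in queue 2.

The transmission times $A_n$, computation times $B_n$ and vacations are i.i.d. sequences with discrete phase-type (D-PH) laws on $\{1,2,\dots\}$. They are independent of one another and of the arrivals. Write $b_1=1/\mu_1=EA_n$ and $b_2=1/\mu_2=EB_n$. The design variable is $b_1$. We assume the following throughout.

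1. The server is overloaded, $\lambda>\mu_2$, and $\sigma_2^2=\operatorname{Var}B_n>0$.
2. The mean $b_1$ ranges over a compact interval with $b_2$ in its interior. The D-PH representation of $A_n$ has fixed order and is continuously differentiable in $b_1$. Its variance $v(b_1)$ is positive, $g=v'(b_2)>0$, and $v(b_1)>v(b_2)$ for $b_1>b_2$.
3. We have $N\to\infty$, $N_2\ge N$ and $N_2/N\to\kappa<\infty$.

The geometric transmission times used in [1] satisfy Assumption 2, with $v(b_1)=b_1(b_1-1)$. Put

$$\delta=b_1-b_2,\qquad \sigma_1^2=v(b_2),\qquad \sigma^2=\sigma_1^2+\sigma_2^2,\qquad \rho=\sigma_2^2/\sigma_1^2 .$$

Thus $\delta>0$ means that transmission is slower than computation.

We start with tasks $1-N_2,\dots,0$ in queue 2 and tasks $1,\dots,N$ in queue 1. Let $a_n,d_n,c_n$ be the times at which admitted task $n$ enters queue 1, leaves queue 1 and leaves queue 2. Times preceding the start are set to zero. For $n>N$, $a_n$ is the first arrival epoch that is greater than $a_{n-1}$ and at least $d_{n-N}$. Moreover,

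$$d_n=\max\{a_n,d_{n-1},c_{n-N_2}\}+O_n+A_n,\qquad c_n=\max\{d_n,c_{n-1}\}+B_n. \tag{1}$$

Here $O_n$ is the residual vacation at time $c_{n-N_2}$ if task $n$ is blocked, and is zero otherwise.

The delay of task $n$ is $T_n=c_n-a_n$. The law of the steady-state delay $T$ is the Cesàro limit of the laws of $T_n$. This limit exists because the states seen at admissions form a finite Markov chain. It is the delay law defined in [1] whenever the stationary distribution is unique.

Let $D_{ave}$ and $D_{sd}$ be the mean and standard deviation of $T$. A choice of $b_1$ is called *optimal* if it comes within $1/N$ of the infimum of the objective.

Positive constants $c,C$, and those in $O(\cdot)$, do not depend on $N$, $n$ or $b_1$. We always take $N$ sufficiently large.

**Remark 1.** By compactness, the remaining duration of any of these D-PH variables, from any phase, has a tail bounded by $Ce^{-cu}$. This applies in particular to $O_n$. Chernoff bounds for sums of service times therefore hold uniformly in $b_1$.

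## IV. Random delay characteristics and optimal rates

### A. Preliminaries

Let $\phi$ and $Q$ be the standard normal density and upper tail. Let $\Theta$ have density $2[\phi(\sqrt t)/\sqrt t-Q(\sqrt t)]$ on $t>0$. Define $F(x)=E(\Theta-x)^+$ and $K(x)=E[\Theta;\Theta>x]$. Differentiation verifies that, for $y\ge0$,

$$\begin{aligned}
P\{\Theta>y^2\}&=2(1+y^2)Q(y)-2y\phi(y),\\
F(y^2)&=(1-2y^2-y^4)Q(y)+(y+y^3)\phi(y),\\
K(y^2)&=(1+y^4)Q(y)+(y-y^3)\phi(y).
\end{aligned}\tag{2}$$

In particular $E\Theta=1/2$. Mills' ratio gives $F(x)\asymp x^{-3/2}e^{-x/2}$ as $x\to\infty$. Set

$$\psi_\rho(x)=\frac{\rho-3+8F(x)}{4x},\qquad \omega_\rho=1+\inf_{x>0}\psi_\rho(x). \tag{3}$$

We have $\psi_\rho'(x)=(3-\rho-8K(x))/(4x^2)$, and $K$ decreases strictly from $1/2$ to $0$. Hence, for $0\le\rho<3$, $\psi_\rho$ decreases up to a unique point $x_\rho$ and increases afterwards, with

$$K(x_\rho)=\frac{3-\rho}{8},\qquad \omega_\rho=1-2P\{\Theta>x_\rho\}<1. \tag{4}$$

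For $\rho\ge3$, $\psi_\rho$ is positive and $\omega_\rho=1$. By (2), $K(1/2)>0.40$ and $P\{\Theta>1/2\}<0.29$. Therefore $x_\rho>1/2$ and $\omega_\rho\ge\omega_0>0$.

Define the lags $H_n=a_n-d_{n-N}$ and $Y_n=d_n-c_{n-N_2}$, both nonnegative. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *For all $b_1$ and $n>N$, $P\{H_n>u\}\le Ce^{-cu}$. If $\delta\le-N^{-3/5}$, then also $P\{Y_n>u\}\le CN^2\exp(-cN^{-3/5}u)$.*

**Lemma 2.** *Let $\delta>0$, $U_j=\sum_{i=1}^j(B_i-A_i)$, $W=\sup_{j\ge0}U_j$ and $G=A_1+\dots+A_N+W$. Then*

$$P\{W>u\}\le e^{-c\delta u},\qquad P\{U_m>-\delta m/2\}\le e^{-c\delta^2m}, \tag{5}$$

$$EW=\frac{\sigma^2}{2\delta}+O(1),\qquad \operatorname{Var}W=\frac{\sigma^4}{4\delta^2}+O(1/\delta), \tag{6}$$

$$\operatorname{Var}G=Nv(b_1)+N\sigma_1^2\,\psi_\rho(N\delta^2/\sigma^2)+O(1/\delta). \tag{7}$$

*For $\delta<0$, (5) and (6) hold for the walk $-U$, with $|\delta|$ in place of $\delta$.*

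We call an event indexed by $n$ *negligible* if the upper limit of its probability as $n\to\infty$ is $O(N^{-k})$ for every $k$, uniformly over the rates considered. A union of polynomially many shifts of such an event is negligible.

Call task $n$ *late* if $a_n>d_{n-1}$. This forces $H_n>N-1$, so lateness is negligible. Denote the transmitter's pause and the server's idle time before task $n$ by

$$p_n=d_n-d_{n-1}-A_n,\qquad \iota_n=c_n-c_{n-1}-B_n .$$

A positive pause requires the task to be late or blocked.

While task $n$ is present, the oldest task in the system has index greater than $n-N-N_2$. That task is in service or is waiting out its residual vacation. Hence, for $n\ge N+N_2$,

$$T_n\le\sum_{k=n-N-N_2+1}^{n}(A_k+B_k+O_k),\qquad \|T_n\|_4\le CN. \tag{8}$$

Finally, suppose that variables $G_n$ have a common law and $\limsup_n\|T_n-G_n\|_2\le\epsilon$. Averaging the joint laws and taking a weak limit point couples $T$ with that law at $L^2$ distance at most $\epsilon$. The means and the standard deviations then differ by at most $\epsilon$.

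### B. Closed forms and bounds for the delay characteristics

**Proposition 1.** *Uniformly for $\delta\ge N^{-3/5}$, $T$ can be coupled with $G$ so that $\|T-G\|_2\le C$, and*

$$D_{ave}=Nb_1+\frac{\sigma^2}{2\delta}+O(1), \tag{9}$$

$$D_{sd}=\sqrt{Nv(b_1)+N\sigma_1^2\,\psi_\rho(N\delta^2/\sigma^2)}+O(1). \tag{10}$$

*Proof.* The computation waiting time $w_k=(c_{k-1}-d_k)^+$ satisfies

$$w_k=(w_{k-1}+B_{k-1}-A_k-p_k)^+ .$$

Extend the service sequences to all integer indices, and let $W_k$ be the stationary solution of this recursion without $p_k$. Since $\delta>0$, $w_k$ vanishes at some finite index. From then on $w_k\le W_k$.

If task $k$ is blocked, then $c_{k-N_2}>d_{k-1}$, which implies $w_{k-N_2}+B_{k-N_2}>N-1$. By (5), blocking is negligible. So, off a negligible event, $p_k=0$ for all $k\in(n-N^2,n]$.

By (5), we may also assume that $W_{n-N^2}\le N$ and that the increments $B_{k-1}-A_k$ over this window sum to less than $-N$. Then $W_k=w_k=0$ somewhere in the window, and consequently $w_n=W_n$. Thus

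$$T_n=G_n+B_n-H_n,\qquad G_n=A_{n-N+1}+\dots+A_n+W_n .$$

Reading the indices backwards shows that $G_n$ has the law of $G$. On the exceptional event we use the Cauchy–Schwarz inequality, (8) and $\|G\|_4\le CN$. Together with Lemma 1, this gives the coupling, and (9) follows from (6).

The expression under the root in (10) is at least

$$N\sigma_1^2\Big(\omega_0+\frac{\rho\sigma^2}{4N\delta^2}\Big)\ge c(N+\delta^{-2}).$$

Hence the error $O(1/\delta)$ in (7) changes the root by $O(1)$. ∎

**Remark 2.** The term $Nv(b_1)$ is the variance of $N$ transmissions alone, and $\psi_\rho$ is the contribution of the computation queue. It takes negative values exactly when $\rho<3$. To see where the number three comes from, take $N^{-1/2}\ll\delta\ll1$. The wait $W$ has variance about $\sigma^4/(4\delta^2)$, and its covariance with the $N$ transmissions is about $-\sigma_1^2\sigma^2/(2\delta^2)$. The net contribution is $\sigma^2(\sigma_2^2-3\sigma_1^2)/(4\delta^2)$.

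**Proposition 2.** *Uniformly for $\delta\le-N^{-3/5}$,*

$$D_{ave}=(N+N_2)b_2-\frac{\sigma^2}{2|\delta|}+O(\log N),\qquad D_{sd}=\sqrt{(N+N_2)\sigma_2^2+\frac{\sigma^4}{4\delta^2}}+O(\log N).$$

*Proof.* If $\iota_k>0$, then $d_k>c_{k-1}$ and so $Y_k>N-1$. By Lemma 1, off a negligible event there is no idling and no late task in $(n-2N^2,n]$. Put $m=n-N$. Then

$$T_n=\sum_{i=m-N_2+1}^{n}B_i-Y_m-H_n . \tag{11}$$

For $k\in(m-N^2,m]$, (1) gives

$$Y_k=(Y_{k-1}-B_{k-N_2})^++O_k+A_k .$$

Let $\hat Y$ solve this recursion without $O_k$, starting from $Y_{m-N^2}$. Whenever $O_k>0$, the positive part vanishes, so the residual vacations do not accumulate. By induction, $0\le Y_m-\hat Y_m\le\max_kO_k$. This maximum of $N^2$ variables has $L^2$ norm $O(\log N)$.

Let $Y^\circ$ be the stationary solution without $O_k$. Off a negligible event, both $\hat Y$ and $Y^\circ$ start the window below $N$. By (5) for $-U$, they coalesce within the window, as in Proposition 1. Using (8) on the exceptional event, we may therefore replace $Y_m+H_n$ in (11) by $Y_m^\circ$ at an $L^2$ cost of $O(\log N)$.

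The variable $Y_m^\circ$ is the sum of $A_m$ and an independent copy of $\sup_j(-U_j)$. It involves no $B_i$ with $i>m-N_2$, so it is independent of the sum in (11). Both formulas now follow from (6). ∎

**Proposition 3.** *Let $|\delta|\le N^{-3/5}$ and $h=\min\{N,1/|\delta|\}$. For every $\eta>0$ there is $c_\eta>0$ such that, for large $N$,*

$$\sup_uP\{|T-u|\le c_\eta h\}\le\eta. \tag{12}$$

*Moreover, $E(Nb_2-T)^+\le C\sqrt N$, $D_{sd}\ge ch$ and $D_{ave}\ge Nb_2+ch$.*

*Proof.* Realize the walk as $U_j=\sum_{i=n-j+1}^n(B_i-A_i)$. Let $L=\lfloor\gamma h^2\rfloor$, where $\gamma\le1/8$ is fixed. Then $N\le L\le N^2$ and $|\delta|L\le\gamma N$. By Kolmogorov's inequality, we can choose $\gamma$ so that

$$\max_{j\le L}|U_j|\le N/4 \tag{13}$$

with probability at least $1-\eta/4$.

Put $r=\sqrt N\log^2N=o(h)$, and write $\approx$ for equality up to $O(r)$. Off a negligible event, the following hold for indices in $[n-2N^2,n]$:

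- no task is late, and $H_k,O_k\le r$;
- every sum of $j\le N_2$ consecutive $A$'s or $B$'s is within $r$ of $jb_2$.

Assume these properties and (13). The time $X_k=c_k-d_k$ spent in queue 2 satisfies

$$X_k=X_{k-1}+B_k-A_k+\iota_k-p_k .$$

For $k\in[n-L,n]$ we have three facts.

- Queue 2 holds at most $N_2$ tasks, so $0\le X_k\le N_2b_2+r$.
- If $\iota_k>0$, then $X_k=B_k\approx0$.
- If $p_k>0$, task $k$ is blocked and $X_k=c_k-c_{k-N_2}-O_k-A_k\ge N_2b_2-O(r)$. Hence $X_k\approx N_2b_2$.

The window $(n-L,n]$ cannot contain both an idle time and a pause. Otherwise, take one of each with no other between them. The recursion would force the intervening increments $B_k-A_k$ to have a sum of absolute value at least $N_2b_2-O(r)$, contradicting (13).

If the window contains neither, then $X_n=X_{n-L}+U_L$. If it contains only idle times, then $X_n\ge X_{n-j}+U_j$ for all $j\le L$, with equality at the last idle index. If it contains only pauses, the reverse inequality holds, with equality at the last pause. So $X_n$ is within $O(r)$ of one of

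$$X_{n-L}+U_L,\qquad \max_{0\le j\le L}U_j,\qquad N_2b_2+\min_{0\le j\le L}U_j. \tag{14}$$

Next,

$$T_n=X_n+\sum_{i=n-N+1}^n(A_i+p_i)-H_n. \tag{15}$$

If this sum contains a pause, let $k$ be the last one. There is then no idling, and the pauses total $X_{n-N}-X_k+U_N-U_{n-k}\le O(r)$. In all cases, therefore, $T_n\approx Nb_2+X_n$.

The variables $X_{n-L}$ and $U_L$ are independent. Since $|\delta|\sqrt L\le1$, Donsker's theorem applies along subsequences. After division by $\sqrt L$, the endpoint, maximum and minimum of $U$ converge to those of a Brownian motion with drift, and these laws have no atoms. Hence, for small $c_\eta$, each variable in (14) lies in any given interval of length $4c_\eta h$ with probability at most $\eta/5$. A union bound proves (12).

By (15), $T_n\ge\sum_{i=n-N+1}^nA_i-H_n$ always. This gives $E(Nb_2-T)^+\le C\sqrt N$. The last two claims follow from (12) with $\eta=1/2$ and the identity

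$$ET-Nb_2=E|T-Nb_2|-2E(Nb_2-T)^+ .\qquad∎$$

**Remark 3.** By Proposition 3 and (8), exactly matched rates give jitter of order $N$. By Propositions 1 and 2, every rate with $|\delta|\ge N^{-1/2}$ gives jitter of order $\sqrt N$.

### C. Optimal transmission rates

**Proposition 4.** *The infimum of $D_{ave}$ is $Nb_2+\sigma\sqrt{2N}+O(1)$. Every optimal choice satisfies $\delta\sim\sigma/\sqrt{2N}$.*

*Proof.* If $\delta\le N^{-3/5}$, Propositions 2 and 3 give $D_{ave}\ge Nb_2+cN^{3/5}$. For larger $\delta$, minimize $N\delta+\sigma^2/(2\delta)$ in (9). ∎

The next proposition is the main result.

**Proposition 5.** *Let $V^*=\inf_{b_1}D_{sd}^2$, and let $\delta^*$ be any jitter-optimal gap.*

*(a) If $(1+\kappa)\rho<\omega_\rho$, then*

$$\delta^*\sqrt N\to-\infty,\qquad V^*\sim(1+\kappa)\sigma_2^2N .$$

*(b) If $(1+\kappa)\rho>\omega_\rho$ and $\rho<3$, then*

$$\delta^*\sim\sigma\sqrt{x_\rho/N},\qquad V^*\sim\omega_\rho\sigma_1^2N .$$

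*(c) If $\rho=3$, then*

$$\delta^*\sim\sigma\sqrt{\frac{\log N}{N}},\qquad V^*-\sigma_1^2N\sim g\sigma\sqrt{N\log N}.$$

*(d) If $\rho>3$, then*

$$\delta^*\sim\left(\frac{\sigma^2(\sigma_2^2-3\sigma_1^2)}{2gN}\right)^{1/3},\qquad V^*-\sigma_1^2N\sim\tfrac32\,gN\delta^* .$$

*Proof.* For $\delta\ge N^{-3/5}$, put $x=N\delta^2/\sigma^2$. Squaring (10) gives

$$D_{sd}^2-\sigma_1^2N=N\big(v(b_1)-\sigma_1^2\big)+N\sigma_1^2\psi_\rho(x)+O(\sqrt N+1/\delta). \tag{16}$$

By Assumption 2, $v(b_1)-\sigma_1^2\ge c\delta$ on this range, and $v(b_1)-\sigma_1^2\sim g\delta$ as $\delta\to0$.

We first compare the infima of $D_{sd}^2/(\sigma_1^2N)$ on the three ranges. By Propositions 1–3, they tend to

- $\omega_\rho$ on $\delta\ge N^{-3/5}$;
- $(1+\kappa)\rho$ on $\delta\le-N^{-3/5}$;
- $\infty$ on $|\delta|\le N^{-3/5}$.

In case (a) the second range wins. Attaining its limit requires $\delta^{-2}=o(N)$, which proves (a). In the remaining cases the first range wins, and we restrict attention to it.

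In case (b), optimality and (10) force $\psi_\rho(x)\to\psi_\rho(x_\rho)$. Hence $x\to x_\rho$.

In case (c), $\psi_3(x)=2F(x)/x$. At $x=\log N$, the right side of (16) is asymptotic to $g\sigma\sqrt{N\log N}$. Fix $\eta\in(0,1)$. The following choices are all worse.

- If $x\le1$, the second term is at least $c/\delta^2\ge c'N$ and dominates the error.
- If $1\le x\le(1-\eta)\log N$, the second term is at least $N^{1/2+\eta/3}$, and the error is $O(\sqrt N)$.
- If $x\ge(1+\eta)\log N$, the first term is at least $(\sqrt{1+\eta}-o(1))\,g\sigma\sqrt{N\log N}$, and the error is $O(\sqrt N)$.

So $x\sim\log N$, which proves (c).

In case (d), put $\delta=tN^{-1/3}$ and $\Lambda=\sigma^2(\sigma_2^2-3\sigma_1^2)/4$. The error in (16) is $O(N^{3/5})=o(N^{2/3})$. After division by $N^{2/3}$, the right side is at least $ct+\Lambda/t^2-o(1)$, and it converges to $gt+\Lambda/t^2$ locally uniformly in $t>0$. This function has the unique minimizer $t=(2\Lambda/g)^{1/3}$, where its value is $3gt/2$. ∎

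**Remark 4.** By (3), $\omega_\rho$ is an infimum of affine functions of $\rho$, so it is concave. Also $\omega_0>0$ and $\omega_{1/2}<1$. Hence $(1+\kappa)\rho=\omega_\rho$ has exactly one root, and it lies in $(0,1/2)$. This root separates (a) from (b). At the root the two choices tie to first order, and we do not decide between them.

We finally consider delay bounds on the scale of the optimized delay. For $z\in\mathbb R$ and $y>0$, let $\zeta_1,\zeta_2$ be independent normal variables with means $z-y$ and $z$ and variances $1/(1+\rho)$ and $\rho/(1+\rho)$. Define

$$\Psi(z,y)=E\Big[\big(1-e^{-2\zeta_1^+\zeta_2^+}\big)\big(1-e^{-2y\zeta_2^+}\big)\Big].$$

**Proposition 6.** *Fix $z$ and the delay bound $u_N=Nb_2+z\sigma\sqrt N$. The function $\Psi(z,\cdot)$ has a unique maximizer $y_z$. The infimum of $P\{T>u_N\}$ tends to $1-\Psi(z,y_z)$, and every optimal choice satisfies $\delta\sim\sigma y_z/\sqrt N$.*

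*Proof.* Suppose first that $\delta\sqrt N/\sigma\to y\in(0,\infty)$. Let $\beta_1,\beta_2$ be independent Brownian motions with variance rates $1/(1+\rho)$ and $\rho/(1+\rho)$. Put $\xi(t)=\beta_2(t)-\beta_1(t)-yt$. Proposition 1 and Donsker's theorem give

$$\frac{T-Nb_2}{\sigma\sqrt N}\Rightarrow y+\beta_1(1)+\sup_{t\ge0}\xi(t).$$

The infinite horizon is controlled by (5), which yields $P\{\sup_{j\ge m}U_j>0\}\le2e^{-c\delta^2m}$.

Condition on $\zeta_1=z-y-\beta_1(1)$ and $\zeta_2=z-\beta_2(1)$. The limit is at most $z$ exactly when $\xi$ never exceeds $\zeta_1$. On $[0,1]$, $\xi$ is a Brownian bridge ending at $\zeta_1-\zeta_2$, and it stays below $\zeta_1$ with probability $1-e^{-2\zeta_1^+\zeta_2^+}$. Its largest subsequent rise is an independent exponential variable of rate $2y$. Thus $P\{T\le u_N\}\to\Psi(z,y)$.

If $\delta\sqrt N$ has no limit point in $(0,\infty)$, this probability tends to zero. Passing to subsequences, there are four cases.

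- For $\delta\sqrt N\to\infty$, use Proposition 1 and Chebyshev's inequality.
- For $\delta\le-N^{-3/5}$, use Proposition 2 and Chebyshev's inequality.
- For $|\delta|\le N^{-3/5}$, use (12) and the bound on $E(Nb_2-T)^+$.
- For $N^{-3/5}\le\delta=o(N^{-1/2})$, Donsker's theorem gives $W/\sqrt N\to\infty$ in probability, and Proposition 1 applies.

It remains to prove uniqueness. The function $\Psi(z,\cdot)$ is positive and analytic, and it tends to zero at $0$ and $\infty$. The constraints $y+\beta_1(1)+\xi(t)\le z$ are linear in $(y,\beta_1,\beta_2)$. Prékopa's theorem [12] states that marginals of log-concave functions are log-concave. Applying it to finitely many times $t$ and passing to a dense set shows that $\Psi(z,\cdot)$ is log-concave. Its maximizers form an interval, which by analyticity is a single point. ∎

## V. Numerical examples

Table I evaluates (4). The last row is the limiting ratio of the jitter-optimal gap in case (b) to the gap that minimizes the average delay. This ratio always exceeds one, because $x_\rho>1/2$.

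**Table I. Constants in Proposition 5**

| $\rho$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\sqrt{x_\rho}$ | 0.82 | 1.01 | 1.20 | 1.65 |
| $\omega_\rho$ | 0.56 | 0.71 | 0.81 | 0.94 |
| $\sqrt{2x_\rho}$ | 1.16 | 1.43 | 1.70 | 2.34 |

Following [1], take geometric transmission times, $\lambda=0.5$, $b_2=2.2$ and $\kappa=1.5$. Then $\sigma_1^2=2.64$ and $g=3.4$. Three computation laws with this same mean give three different answers.

1. *Geometric computation times, as in [1].* Here $\rho=1$. The average delay is minimized at $\delta\approx1.62N^{-1/2}$ and the jitter at $\delta\approx2.77N^{-1/2}$. In the limit, the optimal end-to-end variance is 19% below that of the transmissions alone.
2. *One slot with probability 0.9, and 13 slots otherwise.* Here $\sigma_2^2=12.96$ and $\rho>3$. The average delay is minimized at $\delta\approx2.79N^{-1/2}$, but the jitter at $\delta\approx2.26N^{-1/3}$.
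3. *Two slots with probability 0.8, and three slots otherwise.* Here $\sigma_2^2=0.16$ and case (a) applies. Any fixed $\mu_1>\mu_2$ gives variance asymptotic to $0.4N$. Every $\mu_1\le\mu_2$ gives at least $1.4N$ for large $N$.

## VI. Discussion

The results concern large buffers, and the constants in the error terms have not been estimated. In case (b), the first term of (16) is a relative correction of order $N^{-1/2}$. It is still substantial at the value $N=10$ used in [1], so the limiting constants should not be read as predictions for that experiment.

The arrival correlations and the vacation law do not appear in any leading term. Overload keeps queue 1 almost full, and residual vacations do not accumulate. For large buffers, the optimal gaps therefore depend on the service laws only through their means, their variances and the slope $g$.

## VII. Conclusion and future directions

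Under Assumptions 1–3, we have located the transmission rates that minimize the average delay, the violation probability of bounds $Nb_2+z\sigma\sqrt N$, and, apart from one tie, the jitter. The first two objectives call for a gap of order $N^{-1/2}$. The jitter-optimal gap changes scale at $\sigma_2^2=3\sigma_1^2$, and changes sign when computation times are sufficiently regular.

Natural next cases are a server that is not overloaded, several computation stages, and transmission and computation times that are correlated through the task size.

## Appendix A. Proof of Lemma 1

Put $\delta_0=(b_2-1/\lambda)/3$ and $\theta=b_2-2\delta_0>1/\lambda$. Let $\Gamma(k,j)$ be the time from $d_k$ to the $j$th arrival at or after $d_k$. For $n>N$, take the last $k\in[1,n-N]$ with $d_k>a_{k+N-1}$; the index $k=1$ qualifies. The admissions $k+N,\dots,n$ are consecutive arrivals. Hence

$$a_n=d_k+\Gamma(k,j),\qquad j=n-N-k+1, \tag{17}$$

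for this $k$.

Now fix $k$ and $j$. Given all service and vacation times, $d_k$ is a stopping time of the D-MAP. Let $\mathcal G_k$ be generated by those times and by the D-MAP up to $d_k$. The interarrival transform $(I-e^tD_0)^{-1}e^tD_1$ has spectral radius $1+t/\lambda+O(t^2)$. So, for some $t_0>0$,

$$E[e^{t\Gamma(k,j)}\mid\mathcal G_k]\le Ce^{t\theta j},\qquad 0\le t\le t_0. \tag{18}$$

The spectral radius gives this at $t=t_0$, and Jensen's inequality extends it to smaller $t$.

Suppose first that $\delta\ge-\delta_0$. By (17), $H_n\le\Gamma(k,j)-\sum_{i=k+1}^{n-N}A_i$ for some $k$. Since $b_1\ge\theta+\delta_0$, a small fixed $t$ gives

$$Ee^{tH_n}\le C\sum_{j\ge1}e^{t\theta j}(Ee^{-tA_1})^{j-1}\le C.$$

Next suppose that $\delta\le-N^{-3/5}$. Put $\epsilon=\min\{|\delta|,\delta_0\}$ and $t=c\epsilon$, with $c$ small. Let $R_n=a_n-c_{n-N-N_2}=H_n+Y_{n-N}$ for $n>N$, and $R_n=0$ otherwise. By (17), for $n>N$ and some $k\le n-N$,

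$$R_n\le Y_k+\Gamma(k,j)-\sum_{i=k+1}^{n-N}B_{i-N_2}.$$

For each fixed $k$, $Y_k$ is $\mathcal G_k$-measurable and independent of the displayed $B$'s. Summing over $k$ and using (18),

$$Ee^{tR_n}\le C\epsilon^{-1}\max_{k\le n-N}Ee^{tY_k}. \tag{19}$$

To bound $Y_n$, let $k\le n$ be the last index with $p_k>0$. It exists because task 1 is blocked. If task $k$ is blocked, its transmission starts at $c_{k-N_2}+O_k$. Otherwise it starts at $a_k\le c_{k-N_2}+R_k-N$. Thus

$$Y_n\le\max\{O_k,R_k-N\}+\sum_{i=k}^nA_i-\sum_{i=k+1}^nB_{i-N_2}.$$

For each fixed $k$, the maximum is independent of the two sums. Also $Ee^{t(A_1-B_1)}\le e^{-t\epsilon/2}$. Summing over $k$ gives

$$Ee^{tY_n}\le C\epsilon^{-2}\Big(1+e^{-tN}\max_{k\le n}Ee^{tR_k}\Big). \tag{20}$$

Since $\epsilon^{-3}e^{-c\epsilon N}\to0$ uniformly, induction on $n$ in (19) and (20) yields $Ee^{tY_n}\le C\epsilon^{-2}$ and $Ee^{tR_n}\le C\epsilon^{-3}$. The first bound proves the claim for $Y_n$. If $\delta\le-\delta_0$, then $\epsilon=\delta_0$, and $H_n\le R_n$ completes the claim for $H_n$. ∎

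## Appendix B. Proof of Lemma 2

Write $v=v(b_1)$ and $s^2=v+\sigma_2^2$. Then $v=\sigma_1^2+O(\delta)$ and $s^2=\sigma^2+O(\delta)$. Since $\delta$ is bounded above, $O(1)$ terms can be absorbed in $O(1/\delta)$.

*Step 1: tails and moments.* For small $t$, $Ee^{tU_1}\le e^{-t\delta+Ct^2}$. Taking $t=c\delta$ in the maximal inequality and in Markov's inequality gives (5).

Let $A,B$ be fresh service times and put $J=(A-B-W)^+$. The variable $(W+B-A)^+$ has the law of $W$, and its product with $J$ is zero. Taking the first three moments of $(W+B-A)^+-J=W+B-A$ gives

$$EJ=\delta,\qquad EJ^2=s^2+\delta^2-2\delta EW,$$

$$-EJ^3=-3\delta EW^2+3(s^2+\delta^2)EW+E(B-A)^3 .$$

Given $J>0$, the integer $J$ is a remaining D-PH duration. So $EJ^2$ and $EJ^3$ are at most $CP\{J>0\}\le C\delta$, and (6) follows. This step is symmetric in the two service laws, which proves the assertion for $\delta<0$.

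*Step 2: the covariance.* Let $\tau$ be the first index at which $U$ attains $W$. We show that

$$\operatorname{Cov}(A_1+\dots+A_N,W)=-v\,E\min\{\tau,N\}+O(1/\delta). \tag{21}$$

Let $M_i=\max_{0\le j\le i}U_j$ and

$$Z_i=B_i+\sup_{j\ge i}(U_j-U_i)-(M_{i-1}-U_{i-1}).$$

Then $W=M_{i-1}+(Z_i-A_i)^+$ and $\{\tau\ge i\}=\{Z_i>A_i\}$. The pair $(M_{i-1},Z_i)$ is independent of $A_i$.

The zero-bias kernel $\chi(y)=E[(A-b_1)1\{A>y\}]$ is nonnegative, with $\int\chi=v$ and $\int|y|\chi(y)\,dy\le C$. Writing $(Z_i-A_i)^+=\int1\{A_i\le y<Z_i\}\,dy$, we obtain

$$\operatorname{Cov}(A_i,W)=-\int\chi(y)P\{Z_i>y\}\,dy. \tag{22}$$

Let $\nu(u)$ be the expected first index $j\ge0$ with $-U_j\ge u$. Wald's identity and Remark 1, applied to the overshoot, give $\delta\nu(u)=u^++O(1)$. The three terms defining $Z_i$ are independent, and time reversal shows that $M_{i-1}-U_{i-1}$ has the law of $\max_{j<i}(-U_j)$. Therefore

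$$\sum_{i\ge1}P\{Z_i>y\}=E\nu(B+W-y)=\frac{EW+O(1+|y|)}{\delta}.$$

Every summand is nonincreasing in $y$, so

$$\sum_{i\ge1}\big|P\{Z_i>y\}-P\{Z_i>0\}\big|\le C(1+|y|)/\delta .$$

Integrate this bound against $\chi(y)\,dy/v$ and against the law of $A$. It follows that both $-v^{-1}\sum_{i\le N}\operatorname{Cov}(A_i,W)$ and $\sum_{i\le N}P\{\tau\ge i\}$ are within $O(1/\delta)$ of $\sum_{i\le N}P\{Z_i>0\}$. This proves (21).

*Step 3: the location of the maximum.* We use two classical results.

First, the possibly defective generating function of the first strict ascending ladder epoch is $1-\exp(-\sum_nz^nP\{U_n>0\}/n)$ [13, Sec. XII.7]. Since $\tau$ is the last ladder epoch,

$$Ez^\tau=\exp\sum_{n\ge1}(z^n-1)\frac{P\{U_n>0\}}{n}.$$

Thus $\tau$ has the law of $\sum_nn\Pi_n$, where the $\Pi_n$ are independent Poisson variables with means $P\{U_n>0\}/n$.

Second, consider a standardized sum of $n$ i.i.d. variables with variance $s^2$ and absolute third central moment $m_3$. The nonuniform Berry–Esseen theorem bounds the error of its normal approximation at $u$ by $Cm_3s^{-3}n^{-1/2}(1+|u|)^{-3}$ [14, Ch. V]. With $q(t)=Q(\delta\sqrt t/s)$, this gives

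$$\sum_n|P\{U_n>0\}-q(n)|\le C\sum_n\frac{1}{\sqrt n\,(1+\delta\sqrt n)^3}=O(1/\delta). \tag{23}$$

For $u\ge0$ and $w=\sqrt{1+2u}$, direct integration gives $\int_0^\infty e^{-ut}Q(\sqrt t)\,dt=1/(w(w+1))$. Consequently

$$Ee^{-u\Theta}=\frac{2}{1+w}=\exp\int_0^\infty(e^{-ut}-1)Q(\sqrt t)\,\frac{dt}{t},$$

where the second equality follows by comparing logarithmic derivatives. So $\tau^\circ=s^2\Theta/\delta^2$ has the law of the sum of the points of a Poisson process with intensity $q(t)\,dt/t$.

Round each point down to an integer. The expected decrease of the sum is at most $\int_0^\infty t^{-1/2}q(t)\,dt=O(1/\delta)$. The number of rounded points equal to $n\ge1$ is Poisson with mean $\pi_n=\int_n^{n+1}q(t)\,dt/t$, and

$$\sum_n|n\pi_n-q(n)|\le\sum_n\Big(q(n)-q(n+1)+\frac{q(n+1)}{n+1}\Big)=O(1/\delta).$$

Couple these counts monotonically with the $\Pi_n$. By (23), $E|\tau-\tau^\circ|=O(1/\delta)$. Hence

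$$E\min\{\tau,N\}=\frac{s^2}{\delta^2}\Big(\frac12-F(N\delta^2/s^2)\Big)+O(1/\delta). \tag{24}$$

*Step 4: the variance.* Combining (6), (21) and (24),

$$\operatorname{Var}G=Nv+\frac{s^2}{4\delta^2}\Big(\sigma_2^2-3v+8vF(N\delta^2/s^2)\Big)+O(1/\delta).$$

By Markov's inequality, $x|F'(x)|=xP\{\Theta>x\}\le1/2$. Replacing $s^2$ by $\sigma^2$ and $v$ by $\sigma_1^2$ in the second term therefore costs only $O(1/\delta)$. The result is (7). ∎

## References

[1] J. Cao, W. Feng, N. Ge, and J. Lu, "Delay characterization of mobile edge computing for 6G time-sensitive services," arXiv:2009.12170, 2020.

[2] O. J. Boxma and P. Donk, "On response time and cycle time distributions in a two-stage cyclic queue," *Perform. Eval.*, vol. 2, 1982.

[3] O. Boxma and H. Daduna, "The cyclic queue and the tandem queue," *Queueing Syst.*, vol. 77, 2014.

[4] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

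[5] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.

[6] J. Abate and W. Whitt, "The correlation functions of RBM and M/M/1," *Stoch. Models*, vol. 4, no. 2, pp. 315–359, 1988.

[7] W. Whitt and W. You, "Heavy-traffic limit of the GI/GI/1 stationary departure process and its variance function," *Stoch. Syst.*, vol. 8, no. 2, pp. 143–165, 2018.

[8] P. W. Glynn and R. J. Wang, "A heavy-traffic perspective on departure process variability," *Stoch. Process. Appl.*, vol. 166, 104097, 2023.

[9] M. Balázs, E. Cator, and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, vol. 11, 2006.

[10] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Ann. Appl. Probab.*, vol. 7, 1997.

[11] J. Baik and R. R. Nadakuditi, "Batch latency analysis and phase transitions for a tandem of queues with exponentially distributed service times," arXiv:1403.2400, 2014.

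[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[14] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
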